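\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\allowdisplaybreaks
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sgn}{\operatorname{sgn}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Exact Convergence Rate of the Progressive Hedging Algorithm for Multi-stage Stochastic Variational Inequalities with Continuous Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The progressive hedging algorithm (PHA) converges linearly on stochastic linear programs with finitely many scenarios. Its rate is determined here for continuous distributions. The problems treated are multi-stage stochastic variational inequalities with a cocoercive mapping and complete linear recourse, under a bounded density condition and a quadratic growth condition. It is proved that the original PHA converges strongly and almost surely, and that its residual, decision error and multiplier error are $O(k^{-3/2})$, $O(k^{-1})$ and $O(k^{-1/2})$, respectively. None of these exponents can be improved. The first and the third orders are attained at every iteration, on every problem that satisfies a nondegeneracy condition. Constant over-relaxation and inertia, in their usual range, leave these orders unchanged, and a fixed Halpern anchor slows the residual down. A restarted anchor with an increasing penalty doubles all three exponents.
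\end{abstract}

\textbf{Key words:} Multi-stage stochastic variational inequality; stochastic linear programming; progressive hedging algorithm; error bound; exact convergence rate.

\vspace{0.5em}
\textbf{AMS subject classifications:} 65K10; 65K15; 90C15; 90C25

\section{Introduction}

Multi-stage stochastic variational inequalities (SVIs for short) describe optimization and equilibrium problems in which each decision may use only the information revealed before it is taken. Rockafellar and Wets \cite{RW17} formulated them for finitely many scenarios, and You and Zhang \cite{YZ} for general probability spaces. Demands, inflows and prices are commonly given continuous laws. A scenario tree is then an approximation, and one needs convergence estimates that survive its refinement.

The progressive hedging algorithm (PHA for short) is the standard method of decomposition by scenarios. On a finite tree it converges linearly for linear-quadratic programs (see Rockafellar and Wets \cite{RW91}) and for affine SVIs with polyhedral constraints (see Rockafellar and Sun \cite{RS}). Recent inexact and variable-metric versions \cite{BLP,ZYS} are also studied on finite trees, and the linear rate in \cite{ZYS} rests on metric subregularity. These results give no control of the rate as the number of scenarios grows.

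In a general probability space, the PHA is a proximal point algorithm for a partial inverse \cite{Sp} in an infinite-dimensional space. The abstract theory gives weak convergence, which cannot be improved in that generality \cite{BC}, and a residual of order $o(k^{-1/2})$ \cite{DY}. Halpern's iteration with optimal weights has residual $O(k^{-1})$ \cite{Li}. Chen, Huang and Zhang \cite{CHZ} obtained strong convergence by adding a Halpern anchor to the PHA. They also added over-relaxation and inertia, and observed a speed-up in experiments, but proved no rate. Their work raises two questions: how fast is the PHA in a general probability space, and which of these devices change its order of convergence?

In this paper, we shall answer both questions for multi-stage SVIs with complete linear recourse and continuously distributed right-hand sides, under a quadratic growth condition. Let $x^k$, $y^k$ and $R_k$ be the decision, the multiplier and the residual at iteration $k$. For the original PHA and its relaxed inertial versions we prove that, in mean square,
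\[
R_k\asymp k^{-3/2},\qquad \|y^k-y^\infty\|\asymp k^{-1/2},\qquad \|x^k-x^*\|=O(k^{-1}).
\]
The upper bounds (Theorem \ref{upper}) hold for any number of stages and any penalty. The two lower bounds (Theorem \ref{lower}) hold problem by problem, under a nondegeneracy condition which for two stages essentially says that $x^*$ is not a vertex of the feasible set. So the linear rate of \cite{RW91} fails on all such problems. The third estimate is also best possible (Example \ref{ex2}). With the fixed anchor of \cite{CHZ} the residuals are not even summable (Remark \ref{anchor}), whereas a restarted anchor with an increasing penalty doubles the exponents (Theorem \ref{fast}).

The exponents have a simple meaning. A scenario at distance $\rho$ from a kink of the recourse cost needs about $1/\rho$ iterations to move its multiplier to the correct side. After $k$ iterations, a set of probability about $1/k$ still has a multiplier error of order $1$ and a residual of order $1/k$. The difficulty is that the scenarios interact through conditional expectations, which makes the iterates oscillate, and that the multipliers are far from unique.

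The proof has two new ingredients. The first is an error bound with different exponents for decisions and multipliers (Theorem \ref{EB}). The second is a potential function which shows that the oscillation does not affect the order. The error bound alone is not enough: the usual argument under H\"older regularity \cite{BLT,LM} turns it into $R_k=O(k^{-3/4})$, which is half of the true exponent. Among related work, conditions on the measure of a neighbourhood of the switching set give rates for gradient methods in bang-bang control \cite{PV}, and sharp sublinear rates for a primal-dual method on a particular semidefinite program appear in \cite{Ji}. We know of no earlier exact rate for the PHA with continuous distributions.

Section 2 contains some lemmas and the model. The rates are established in Section 3. Section 4 verifies the assumptions for multi-stage linear programs and shows that the rate of the decisions is sharp. The error bound is proved in Section 5.

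\section{Preliminaries}

We write $p\cdot q$ and $|p|$ for the Euclidean inner product and norm, $\Pi_Z$ for the projection onto a closed convex set $Z$, and $N_Z(w)$ for its normal cone. The notation $a\lesssim b$, or $a=O(b)$, means $|a|\le Kb$ for a deterministic constant $K$. Such constants may depend on the problem data, the fixed parameters of the algorithm and a bound on the starting point.

\subsection{Polyhedra and Monotone Iterations}

\begin{lemma}\cite{Ho}\label{hoffman}
For every matrix $B$ there is $K$ such that $\dist(w,\{w'\mid Bw'\le c\})\le K|(Bw-c)_+|$ for all $w$, and for all $c$ for which the set is nonempty.
\end{lemma}

Let $Z=\{w\mid\sigma_j(w)\ge0\ \forall j\}$ be a nonempty polyhedron, with slacks $\sigma_j(w)=\gamma_j-c^j\cdot w$ and $|c^j|=1$. For $w\in Z$ and $a>0$, let $[w]_a$ be the projection of $w$ onto the face
\[
\{w'\in Z\mid \sigma_j(w')=0\text{ for every $j$ with }\sigma_j(w)\le a\}.
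\]

\begin{lemma}\label{round}
There is $a_0\in(0,1]$ such that, for all $a\le a_0$ and $w\in Z$, the point $[w]_a$ exists, $|[w]_a-w|\lesssim a$, $N_Z(w)\subset N_Z([w]_a)$, and
\[
\nu\cdot(w'-[w]_a)\lesssim|\nu|\,|w'-w|\,1_{\{|w'-w|>a\}},\qquad\forall\,w'\in Z,\ \nu\in N_Z(w').
\]
\end{lemma}
\begin{proof}
If the constraints in a set $J$ are never simultaneously active on $Z$, the linear program $\min_Z\max_{j\in J}\sigma_j$ has a positive value. Take $a_0$ below all these values. Then the face is nonempty, and Lemma \ref{hoffman} gives $|[w]_a-w|\lesssim a$. Active constraints stay active, which gives the inclusion.

By Carath\'eodory's theorem, $\nu=\sum\lambda_jc^j$ over constraints active at $w'$, with $\lambda_j\ge0$ and $\sum\lambda_j\lesssim|\nu|$. Hence $\nu\cdot(w'-[w]_a)=\sum\lambda_j\sigma_j([w]_a)$. For each such $j$, either $\sigma_j([w]_a)=0$, or $a<\sigma_j(w)\le|w'-w|$, in which case $\sigma_j([w]_a)\lesssim|w'-w|$.
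\end{proof}

The next lemma is a variant of the boundedness theorems for the perceptron \cite{BL} and for error diffusion \cite{AKM}.

\begin{lemma}\label{bounded}
Let $C\subset R^n$ be a polytope and $\kappa,H>0$. Suppose that $z^k,\bar z^k\in C$, $q^{k+1}=q^k+\kappa(\bar z^k-z^k)$ and $\dist(q^{k+1},N_C(z^k))\le H$ for all $k$. Then $|q^k|^2\le|q^0|^2+K$, where $K$ depends only on $C$ and $H$.
\end{lemma}
\begin{proof}
The normal cones of $C$ form a finite family which covers $R^n$ and is closed under intersection. By Lemma \ref{hoffman}, $\dist(q,\tau\cap\sigma)\le K_0(\dist(q,\tau)+\dist(q,\sigma))$ for any two of them. Put $c_n=0$, $c_{j-1}=c_j+1+K_0^2(\sqrt{c_j}+H)^2$, and
\[
\Phi(q)=\max_\tau\big\{|\Pi_\tau q|^2+c_{\dim\tau}\big\}=|q|^2+\max_\tau\big\{c_{\dim\tau}-\dist(q,\tau)^2\big\}.
\]
Then $\Phi$ is convex and $|q|^2\le\Phi(q)\le|q|^2+c_0$. Let $\tau$ attain the maximum at $q=q^{k+1}$, and let $j=\dim\tau$ and $\sigma=N_C(z^k)$. We have $\dist(q,\tau)^2\le c_j$. If $\tau\not\subset\sigma$, then $\tau\cap\sigma$ has dimension less than $j$ and gives a larger value than $\tau$, which is impossible. Hence $\Pi_\tau q\in N_C(z^k)$. Since $2\Pi_\tau q\in\partial\Phi(q)$, we get $\Phi(q^k)\ge\Phi(q^{k+1})+2\kappa\,\Pi_\tau q\cdot(z^k-\bar z^k)\ge\Phi(q^{k+1})$.
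\end{proof}

The following range of inertial and relaxation parameters is that of Attouch and Cabot \cite{AC}:
\begin{equation}\label{range}
0\le\theta<1,\qquad0<\beta<\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.
\end{equation}
It contains $\theta=0$ with $\beta\in(0,2)$, and $\beta=1$ with $\theta<1/3$. We put $\kappa=\beta/(1-\theta)$, and we need the associated energy inequality in the following form.

\begin{lemma}\label{energy}
Let $\mathcal H$ be a Hilbert space and assume \eqref{range}. There are $c>0$ and a quadratic form $V$, with $\sqrt V$ an equivalent norm on $\mathcal H\times\mathcal H$, such that whenever $\hat u=u+\theta(u-u^-)$ and $u^+=\hat u-\beta e$,
\[
V(u^+,u)\le V(u,u^-)-2\kappa\inner{\hat u-e}{e}-c\big(\|e\|^2+\|u-u^-\|^2\big).
\]
\end{lemma}
\begin{proof}
Let $\sigma=\kappa^2\theta^2/(1-\theta)$ and $\sigma'=\kappa-\kappa^2/2$. Condition \eqref{range} says that $\sigma'>\sigma$. Put $p=u+\frac{\theta}{1-\theta}(u-u^-)$, $w=(u^--u)/\kappa$ and $V=\|p\|^2+\frac{\sigma'}{1-\theta}\|w\|^2$. The updated values are $p^+=p-\kappa e$ and $w^+=\theta w+(1-\theta)e$. Since $p=\hat u-\sigma w/\kappa$,
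\[
\|p^+\|^2=\|p\|^2-2\kappa\inner{\hat u-e}{e}-2\sigma'\|e\|^2+2\sigma\inner we .
\]
Using $\|w^+\|^2\le\theta\|w\|^2+(1-\theta)\|e\|^2$ and $2\inner we\le\|w\|^2+\|e\|^2$, we see that $V$ decreases by at least $2\kappa\inner{\hat u-e}{e}+(\sigma'-\sigma)(\|e\|^2+\|w\|^2)$.
\end{proof}

\begin{lemma}\cite{Li}\label{lieder}
Let $\mathcal R:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point $u^*$, and let $u^{i+1}=\frac1{i+2}u^0+\frac{i+1}{i+2}\mathcal Ru^i$. Then $\|u^i-u^*\|\le\|u^0-u^*\|$ and $\|u^i-\mathcal Ru^i\|\le2\|u^0-u^*\|/(i+1)$.
\end{lemma}

\subsection{Multi-stage SVIs with Linear Recourse}

Let $(\Omega,\F,\mathbb P)$ be a complete probability space with a filtration $\F_0\subset\dots\subset\F_N=\F$. A decision is $x=(x_0,\dots,x_{N-1})\in R^n$. Denote by $\inner\cdot\cdot$ and $\|\cdot\|$ the mean square inner product and norm, and by $\mathcal L^2$ the space of square-integrable $R^n$-valued random vectors. Let $\N$ be the subspace on which each $x_t$ is $\F_t$-measurable, and let $\M=\N^\perp$. The orthogonal projections are given by $(P_\N x)_t=\E[x_t|\F_t]$ and $P_\M=I-P_\N$.

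Let $C=C_0\times\dots\times C_{N-1}$ be a product of nonempty polytopes, and let $\C=\{x\in\mathcal L^2\mid x\in C\text{ a.s.}\}$. Note that $P_\N\C\subset\C$. For $t=1,\dots,N$, let $\xi_t$ be an integrable $\F_t$-measurable random vector, let $A_tx=\sum_{s\le t}A_{ts}x_s$ be a deterministic linear map (there is no $x_N$), and let $D_t$ be a nonempty polytope. Define
\[
\phi_t(b)=\max_{\pi_t\in D_t}\pi_t\cdot b,\qquad \Q(x)=\E\sum_{t=1}^N\phi_t(A_tx-\xi_t).
\]
By duality, every everywhere finite function $b\mapsto\min\{q\cdot\zeta\mid W\zeta=b,\ \zeta\ge0\}$ has the form $\phi_t$. Thus $\Q$ is the cost of complete fixed recourse. Constraints that link the stages enter through it, with penalized slack variables if necessary.

Let $F:\Omega\times R^n\to R^n$ be measurable in $\omega$, and write $F(x)(\omega)=F(\omega,x(\omega))$. Throughout, $F$ satisfies (A1) below. The multi-stage SVI is to find $x^*\in\C\cap\N$ such that
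\begin{equation}\label{SVI}
\inner{F(x^*)}{x-x^*}+\Q(x)-\Q(x^*)\ge0,\qquad\forall\,x\in\C\cap\N .
\end{equation}
When $F$ is constant, this is a multi-stage stochastic linear program, and $N=1$ gives the classical two-stage program.

Write $A^\top\pi=\sum_tA_t^\top\pi_t$. In each scenario, the operator
\begin{equation}\label{T}
T(z)=\big\{F(z)+A^\top\pi+v\ \big|\ \pi_t\in\partial\phi_t(A_tz-\xi_t),\ v\in N_C(z)\big\}
\end{equation}
is maximal monotone. For $z,g\in\mathcal L^2$, the relation $g\in T(z)$ is meant a.s., and $\pi,v$ are then chosen measurably. Put $\bar\pi_t=\E[\pi_t|\F_t]$. Since $A_t$ involves only $x_0,\dots,x_t$,
\begin{equation}\label{tower}
P_\N A^\top\pi=P_\N A^\top\bar\pi .
\end{equation}

The maximal monotone operator $F+\partial\Q+N_{\C\cap\N}$ has a bounded domain, so it has a zero $x^*$, which solves \eqref{SVI}. Given a solution $x^*$, the pointwise description of $\partial\Q$ yields $\pi^*_t\in\partial\phi_t(A_tx^*-\xi_t)$ with $\inner{F(x^*)+A^\top\pi^*}{x-x^*}\ge0$ on $\C\cap\N$. By \eqref{tower}, we may take $\pi_t^*$ to be $\F_t$-measurable. Put
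\begin{equation}\label{star}
v^*=-P_\N(F(x^*)+A^\top\pi^*),\qquad y^*=-(F(x^*)+A^\top\pi^*+v^*).
\end{equation}
Because $P_\N\C\subset\C$, we have $v^*\in N_C(x^*)$ a.s. Hence $y^*$ is an essentially bounded element of the closed set of multipliers
\[
Y^*=\{y\in\M\mid-y\in T(x^*)\}.
\]

\section{Algorithm and Convergence Analysis}

We assume that there are constants $L,\mu>0$ with the following properties.
\begin{enumerate}
\item[(A1)] Almost surely, $F(\omega,\cdot)$ is monotone and $L$-Lipschitz, and $|F(\omega,0)|\le L$;
\item[(A2)] $\mathbb P(|\ell\cdot\xi_t-\chi|\le\varepsilon)\le L\varepsilon$ for every $t$, every unit vector $\ell$, every $\F_{t-1}$-measurable random variable $\chi$ and every $\varepsilon>0$;
\item[(A3)] A solution $x^*$ satisfies $\inner{F(x)}{x-x^*}+\Q(x)-\Q(x^*)\ge\mu\|x-x^*\|^2$ for all $x\in\C\cap\N$.
\end{enumerate}
Condition (A2) holds if the variables $\ell\cdot\xi_t$ have uniformly bounded conditional densities given $\F_{t-1}$. It allows the stages to be dependent. Condition (A3) makes $x^*$ unique. It holds if $F$ is strongly monotone, and also for the linear programs of Example \ref{ex1}.

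\begin{algo}[Relaxed Inertial PHA]\label{alg1}\

\noindent\textbf{Step 0.} Fix $r>0$, $\beta$, $\theta$, and essentially bounded $x^{-1},x^0\in\N$ and $y^{-1},y^0\in\M$. Repeat the following steps for $k=0,1,\dots$.

\noindent\textbf{Step 1.} Put $\hat x^k=x^k+\theta(x^k-x^{k-1})$ and $\hat y^k=y^k+\theta(y^k-y^{k-1})$.

\noindent\textbf{Step 2.} In each scenario, find $z^k$ such that $g^k:=r(\hat x^k-z^k)-\hat y^k\in T(z^k)$.

\noindent\textbf{Step 3.} Put $x^{k+1}=(1-\beta)\hat x^k+\beta P_\N z^k$ and $y^{k+1}=\hat y^k+\beta rP_\M z^k$.
\end{algo}

\begin{remark}
The choice $\beta=1$, $\theta=0$ is the original PHA. In general, the updates are those of \cite[Algorithm 1]{CHZ} with no anchor, constant parameters and exact subproblems. The recourse variables $\zeta$ are minimized inside the subproblems and carry no proximal term. The \emph{residual} is the usual stopping measure
\[
R_k=\|z^k-\hat x^k\|=\big(\|P_\M z^k\|^2+r^{-2}\|P_\N g^k\|^2\big)^{1/2}.
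\]
\end{remark}

Our analysis rests on an error bound. For $g\in T(z)$, define
\[
G(z,g)=\inner{g-F(z)}{z-x^*}-\Q(z)+\Q(x^*)\ge0 .
\]

\begin{theorem}\label{EB}
Assume (A1)--(A3). There is $M_0\ge1$ with the following property. Let $M\ge1$ and $a>0$, and let $g=F(z)+A^\top\pi+v\in T(z)$, written as in \eqref{T}, satisfy
\begin{equation}\label{small}
\|P_\M z\|\le a^{3/2},\qquad\|P_\N g\|\le a,\qquad\|P_\M z\|\,\|(|g|-M)_+\|\le a^2 .
\end{equation}
Then, with constants that may depend on $M$ but not on $a$, $z$ or $g$,
\begin{enumerate}[(i)]
\item $\|z-x^*\|\lesssim a$;
\item if $|g|\le M$ a.s., then $G(z,g)\lesssim a^2$ and $\dist(-g,Y^*)^2\lesssim a$;
\item there is $y\in Y^*$ with $|y|\le M_0$ a.s. and $\|P_\M(F(z)+A^\top\pi)+y\|^2\lesssim a$.
\end{enumerate}
\end{theorem}

We postpone the proof to Section 5. For Algorithm \ref{alg1} we also assume
\begin{enumerate}
\item[(A4)] $(\beta,\theta)$ satisfies \eqref{range}, and $\inner{F(x)-F(x')}{x-x'}\ge L^{-1}\|F(x)-F(x')\|^2$ for all $x,x'\in\mathcal L^2$.
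\end{enumerate}
Under (A1), and after enlarging $L$, this cocoercivity holds if $F(\omega,\cdot)$ is the gradient of a convex function or is uniformly strongly monotone.

\begin{theorem}\label{upper}
Assume (A1)--(A4). For the sequence generated by Algorithm \ref{alg1} there is $y^\infty\in Y^*$ such that, for all $k\ge1$,
\[
R_k\lesssim k^{-3/2},\qquad\|x^k-x^*\|\lesssim k^{-1},\qquad\|y^k-y^\infty\|\lesssim k^{-1/2}.
\]
Moreover, $(x^k,y^k)\to(x^*,y^\infty)$ almost surely.
\end{theorem}
\begin{proof}
Dividing $F$, $D_t$ and $y^k$ by $r$, we may take $r=1$. Put $u^k=x^k-y^k$, $\hat u^k=\hat x^k-\hat y^k=z^k+g^k$ and $e^k=P_\N g^k+P_\M z^k$. Then
\begin{equation}\label{u}
u^{k+1}=\hat u^k-\beta e^k,\qquad\hat u^k-e^k=P_\N z^k+P_\M g^k,\qquad\|e^k\|=R_k .
\end{equation}
The argument has four steps.

Step 1. We show that $|g^k|\le M$ a.s.\ for some $M$ and all $k$.

Lemma \ref{energy} in $R^n$, with $e=\hat u$, shows that the linear recursion $x^{k+1}=(1-\beta)\hat x^k$ is a strict contraction in the norm $\sqrt V$. Since $P_\N z^k\in C$, the $x^k$ are uniformly bounded. So are the increments $y^{k+1}-y^k=\theta(y^k-y^{k-1})+\beta P_\M z^k$. The vectors $q^k=-(y^k-\theta y^{k-1})/(1-\theta)$ satisfy
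\[
q^{k+1}=q^k+\kappa(P_\N z^k-z^k),\qquad|q^{k+1}-g^k|\lesssim1 .
\]
By \eqref{T} and (A1), $\dist(g^k,N_C(z^k))\lesssim1$. It remains to apply Lemma \ref{bounded} in each scenario.

Step 2. We estimate second differences.

Let $\Delta$ denote the forward difference in $k$. Put $s^k=u^k-u^{k-1}$ and
\[
V_k=V(s^{k+1},s^k),\qquad\varepsilon_k=\|\Delta e^k\|+\|\Delta s^k\|+\|\Delta F(z^k)\|.
\]
By \eqref{u} and (A4),
\[
\inner{\Delta\hat u^k-\Delta e^k}{\Delta e^k}=\inner{\Delta z^k}{\Delta g^k}\ge L^{-1}\|\Delta F(z^k)\|^2 .
\]
Lemma \ref{energy}, applied to $s^{k+2}=\Delta\hat u^k-\beta\Delta e^k$, therefore gives
\begin{equation}\label{diss}
V_{k+1}\le V_k,\qquad\varepsilon_k^2\lesssim V_k-V_{k+1}.
\end{equation}
We also have $\Delta s^k=-(1-\theta)(s^k+\kappa e^k)$. Hence $s^k$, $s^{k+1}$ and $\Delta\hat u^k$ all equal $-\kappa e^k+O(\varepsilon_k)$ in $\mathcal L^2$. It follows that $R_k^2\lesssim V_k\lesssim R_k^2+\varepsilon_k^2$ and, by \eqref{u}, that
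\begin{equation}\label{incr}
P_\N\Delta z^k=-\kappa P_\N e^k+O(\varepsilon_k),\qquad\Delta g^k=-\kappa P_\M e^k+O(\varepsilon_k).
\end{equation}
For the second relation we used $P_\N\Delta g^k=P_\N\Delta e^k$.

Step 3. We prove that there is a constant $\Lambda$ such that, for $0<a\le(1+V_0)^{1/3}$,
\begin{equation}\label{halve}
V_k\le a^3\quad\Longrightarrow\quad V_{k+\lceil\Lambda/a\rceil}\le(a/2)^3 .
\end{equation}

Let $V_k\le a^3$ and $j\ge k$. Then $R_j\lesssim a^{3/2}\lesssim a$. By Step 1 and Theorem \ref{EB}, used with a constant multiple of $a$, we have $\|z^j-x^*\|\lesssim a$, and both
\[
G_j=G(z^j,g^j)\quad\text{and}\quad H_j=\inner{z^j-x^*}{P_\N e^j}
\]
are $O(a^2)$. The subgradient inequality $\Q(z^{j+1})\ge\Q(z^j)+\inner{g^j-F(z^j)}{\Delta z^j}$, together with \eqref{incr} and $P_\M z^{j+1}=P_\M e^j+O(\varepsilon_j)$, yields
\[
\Delta G_j\le\inner{z^{j+1}-x^*}{\Delta g^j-\Delta F(z^j)}=-\kappa\|P_\M e^j\|^2+O(a\varepsilon_j).
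\]
Similarly,
\[
\Delta H_j=\inner{P_\N\Delta z^j}{P_\N e^j}+\inner{z^{j+1}-x^*}{P_\N\Delta e^j}=-\kappa\|P_\N e^j\|^2+O(a\varepsilon_j).
\]
Thus the potential $G_j+H_j$ drops by at least $\kappa R_j^2-O(a\varepsilon_j)$ in one step. Sum over $k\le j<k+\tau$. By \eqref{diss}, $\sum\varepsilon_j^2\lesssim a^3$, so $\sum\varepsilon_j\lesssim\sqrt\tau\,a^{3/2}$. Consequently,
\[
\tau V_{k+\tau}\le\sum V_j\lesssim\sum(R_j^2+\varepsilon_j^2)\lesssim a^2+\sqrt\tau\,a^{5/2}.
\]
For $\tau=\lceil\Lambda/a\rceil$ this gives $V_{k+\tau}\lesssim(\Lambda^{-1}+\Lambda^{-1/2})a^3$. A large $\Lambda$ proves \eqref{halve}.

Step 4. We derive the rates.

Apply \eqref{halve} successively with $a=2^{-i}(1+V_0)^{1/3}$. After $O(2^i)$ iterations we have $V_k\lesssim8^{-i}$. Since $V_k$ is nonincreasing, $V_k\lesssim k^{-3}$, and so $R_k+\|s^k\|\lesssim k^{-3/2}$. Theorem \ref{EB} gives $\|z^k-x^*\|\lesssim k^{-1}$ and $\dist(-g^k,Y^*)\to0$. As $x^k-z^k$ and $y^k+g^k$ are $O(k^{-3/2})$, we get $\|x^k-x^*\|\lesssim k^{-1}$ and $\dist(y^k,Y^*)\to0$.

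Finally, $\sum_{j>k}\|s^j\|\lesssim k^{-1/2}$. Hence $y^k$ converges at the stated rate to a point of $Y^*$. Also $\E\sum_k(|\Delta x^k|+|\Delta y^k|)<\infty$, which gives almost sure convergence.
\end{proof}

\begin{remark}
The constants do not depend on the probability space, and the proof extends to scenario trees of resolution $h\in(0,1]$ in the following sense. Suppose that (A2) holds only for $\varepsilon\ge h$, and that (A3) holds only after $h^2$ is added to its left side. Section 5 uses (A2) only with $\varepsilon\ge a$, and (A3) only up to an error $O(a^2)$. So Theorem \ref{EB} and \eqref{halve} remain true for $a\ge h$. We obtain $R_k\lesssim(k^{-1}+h)^{3/2}$ and $\|x^k-x^*\|\lesssim k^{-1}+h$, whatever the number of scenarios.
\end{remark}

For the lower bound, the last recourse cost must have a kink in a direction in which the decision is free to move.
\begin{enumerate}
\item[(A5)] $F(\cdot,x)$ is $\F_{N-1}$-measurable for every $x\in R^n$. The vector $\xi_N$ is independent of $\F_{N-1}$, and has a density bounded away from zero on a neighbourhood of $A_NC$. There is $d\in R^n$ such that $\pi_N\mapsto\pi_N\cdot A_Nd$ is not constant on $D_N$ and the following event $\Omega_0$ has positive probability: the segment $[x^*-d,x^*+d]$ lies in $C$, and $x\mapsto\sum_{t<N}\phi_t(A_tx-\xi_t)$ is affine on it.
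\end{enumerate}

\begin{theorem}\label{lower}
Assume (A1)--(A5), and let $y^{-1},y^0$ be $\F_{N-1}$-measurable, for instance zero. Then there is $c>0$ such that Algorithm \ref{alg1} satisfies
\[
R_k\ge ck^{-3/2},\qquad\dist(y^k,Y^*)\ge ck^{-1/2},\qquad\forall\,k\ge1 .
\]
\end{theorem}
\begin{proof}
Again take $r=1$.

Step 1. We show that $y^k$ depends on $\xi_N$ with Lipschitz constant $O(k)$.

Let $J_\xi=(I+T)^{-1}$ be the resolvent in one scenario, with $\xi_N$ replaced by a parameter $\xi$. Put $\lambda=(1+L)^{-2}$. Let $p_\xi$ be the proximal map of $\lambda\sum_t\phi_t(A_t\,\cdot-\,\xi_t)$ restricted to $C$, with the same replacement. As a function of its argument and of all the right-hand sides, this map is everywhere defined and single-valued, and its graph is a finite union of polyhedra. So it is piecewise affine and Lipschitz. The point $J_\xi(u)$ is the fixed point of $z\mapsto p_\xi(z-\lambda(F(z)+z-u))$, which is a contraction with factor $\sqrt{1-\lambda}$. Hence $|J_\xi(u)-J_{\xi'}(u)|\lesssim|\xi-\xi'|$.

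Starting from $y^{-1},y^0$, define for each $\xi$ the $\F_{N-1}$-measurable vectors
\[
y^{k+1}(\xi)=\hat y^k(\xi)+\beta\big(J_\xi(\hat x^k-\hat y^k(\xi))-P_\N z^k\big),
\]
where $\hat x^k$ and $P_\N z^k$ are those of the actual run. Then $y^k=y^k(\xi_N)$. The difference $\delta^k=y^k(\xi')-y^k(\xi)$ satisfies
\[
\delta^{k+1}=\hat\delta^k-\beta e+O(|\xi-\xi'|),\qquad e=J_\xi(\hat x^k-\hat y^k(\xi))-J_\xi(\hat x^k-\hat y^k(\xi')).
\]
Firm nonexpansiveness gives $(\hat\delta^k-e)\cdot e\ge0$. By Lemma \ref{energy}, $\sqrt{V(\delta^k,\delta^{k-1})}$ grows by at most $O(|\xi-\xi'|)$ in each step. It starts at zero, so $|\delta^k|+|\hat\delta^k|\lesssim k|\xi-\xi'|$.

Step 2. We show that every multiplier has a jump, and compare.

Choose an edge $[\pi^-,\pi^+]$ of $D_N$ with $c_1:=(\pi^+-\pi^-)\cdot A_Nd>0$. On a small ball $B$, centred at a vector which exposes this edge, $\phi_N(b)=\max\{\pi^+\cdot b,\pi^-\cdot b\}$. By homogeneity, $B$ may be taken arbitrarily close to the origin. Then, given $\F_{N-1}$, the vector $b=A_Nx^*-\xi_N$ has a density bounded away from zero on $B$.

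Let $y\in Y^*$. On $\Omega_0\in\F_{N-1}$, formula \eqref{T} gives $-y\cdot d=\chi+\nabla\phi_N(b)\cdot A_Nd$ a.s., where $\chi$ is $\F_{N-1}$-measurable. As a function of $b$, this is constant on each of two half-balls of $B$, and the two values differ by $c_1$. By Step 1, $y^k\cdot d$ is $Kk$-Lipschitz in $b$. Consider two points of $B$ which are mirror images in the dividing hyperplane and lie within $c_1/(4Kk)$ of it. At one of them, $|(y^k-y)\cdot d|\ge c_1/4$. Integration gives $\|y^k-y\|^2\ge c^2/k$, with $c>0$ independent of $y$ and $k$.

The same bound holds for $\hat y^k$. Since $\|\hat y^k+g^k\|=R_k$, and $g^k$ and $R_k$ are uniformly bounded, Theorem \ref{EB}(ii) gives $\dist(\hat y^k,Y^*)\lesssim R_k^{1/3}$. Hence $k^{-3/2}\lesssim R_k$.
\end{proof}

\begin{remark}\label{anchor}
By Theorems \ref{upper} and \ref{lower}, a fixed penalty and parameters in the range \eqref{range} affect only the constants in these two rates. A fixed anchor makes the order of the residual worse. In the notation of \eqref{u}, the exact form of the scheme in \cite{CHZ} reads
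\[
u^{k+1}-u^k=\alpha_k(u^0-u^k)+(1-\alpha_k)(\theta_ks^k-\beta_ke^k).
\]
Under the hypotheses of \cite[Theorem 3.4]{CHZ}, we have $\sum\alpha_k=\infty$, $\sum\theta_k\|s^k\|<\infty$ and $\beta_k\in(0,2)$, and $u^k$ converges strongly to a solution $u^*$. If $\sum R_k<\infty$, then $\sum\alpha_k(u^0-u^k)$ converges, which forces $u^0=u^*$. So, unless that scheme starts at a solution, its residual is not $O(k^{-1-\varepsilon})$ for any $\varepsilon>0$.
\end{remark}

The order can nevertheless be improved. Restarting Halpern's iteration under an error bound is a known device, see \cite{PR}. The unequal exponents in Theorem \ref{EB} show that the penalty should grow at each restart.

\begin{algo}[Restarted Halpern-type PHA]\label{alg2}\

\noindent\textbf{Step 0.} Fix an integer $\Lambda\ge1$ and $(\mathbf x^0,\mathbf y^0)\in\N\times\M$. Repeat the following steps for $j=0,1,\dots$.

\noindent\textbf{Step 1.} Put $r=2^j$ and $(x^0,y^0)=(\mathbf x^j,\mathbf y^j)$. For $i=0,\dots,\Lambda r-1$, find $z^i$ with $g^i:=r(x^i-z^i)-y^i\in T(z^i)$, and put
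\[
(x^{i+1},y^{i+1})=\tfrac1{i+2}(x^0,y^0)+\tfrac{i+1}{i+2}\big(2P_\N z^i-x^i,\ y^i+2rP_\M z^i\big).
\]

\noindent\textbf{Step 2.} Let $(z,g)$ be the last pair found, with $g=F(z)+A^\top\pi+v$ as in \eqref{T}. Put $\mathbf x^{j+1}=P_\N z$ and $\mathbf y^{j+1}=-P_\M(F(z)+A^\top\pi)$.
\end{algo}

\begin{theorem}\label{fast}
Assume (A1)--(A3), and let $\Lambda$ exceed a constant that depends only on the problem. If $k$ is the total number of rounds of subproblems solved by the end of cycle $j$, then at that time
\[
\|P_\M z\|\lesssim k^{-3},\qquad\|\mathbf x^{j+1}-x^*\|+\|P_\N g\|\lesssim k^{-2},\qquad\dist(\mathbf y^{j+1},Y^*)\lesssim k^{-1}.
\]
\end{theorem}
\begin{proof}
We prove by induction on $j$ that there is $y\in Y^*$ with $|y|\le M_0$ and
\begin{equation}\label{ind}
r^2\|\mathbf x^j-x^*\|^2+\|\mathbf y^j-y\|^2\le B^2r^{-2},\qquad r=2^j,
\end{equation}
where $B\ge1$ is chosen to make this true for $j=0$.

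In the variable $u^i=x^i-y^i/r$, Step 1 is the iteration of Lemma \ref{lieder} for the nonexpansive map $\mathcal R=(2P_\N-I)(2(I+T/r)^{-1}-I)$. This map fixes $u^*=x^*-y/r$, and $u^i-\mathcal Ru^i=2(P_\N g^i/r+P_\M z^i)$. We have $\|u^0-u^*\|\le Br^{-2}$ by \eqref{ind}, and $\|g^i+y\|\le r\|u^i-u^*\|$ by monotonicity. Therefore
\[
\|P_\M z\|\le\frac B{\Lambda r^3},\qquad\|P_\N g\|\le\frac B{\Lambda r^2},\qquad\|(|g|-M_0)_+\|\le\frac Br .
\]
So \eqref{small} holds with $M=M_0$ and $a=B\Lambda^{-1/2}r^{-2}$. By Theorem \ref{EB}(i) and (iii), the left side of \eqref{ind} for $j+1$, with a new $y$, is at most $K(r^2a^2+a)\le2K\Lambda^{-1/2}B^2r^{-2}$. Here $K$ depends only on the problem. This closes the induction when $\Lambda\ge64K^2$. The estimates follow because $k\le2\Lambda r$.
\end{proof}

Theorem \ref{fast} does not need cocoercivity. We do not claim that its exponents are optimal.

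\section{Examples}

The first example derives (A3) from the data of a linear program. For two stages, strong convexity of the expected recourse cost is due to Schultz \cite{Sc}.

\begin{example}\label{ex1}
Let $F\equiv c=(c_0,\dots,c_{N-1})$. For each $t\ge1$, suppose that $D_t$ has nonempty interior, that $A_{ts}=0$ for $s<t-1$, and that $A_{t,t-1}$ is injective. Suppose that $\xi_t$ is independent of $\F_{t-1}$ and has a density bounded away from zero on bounded sets, and that (A2) holds. Nondegenerate Gaussian laws have these properties. We claim that (A3) holds.

Define the cost-to-go functions backwards by $q_N=\phi_N$ and
\begin{align*}
W_t(x_{t-1})&=\E\,q_t(A_{t,t-1}x_{t-1}-\xi_t),\\
q_t(b)&=\min_{x_t\in C_t}\{c_t\cdot x_t+\phi_t(A_{tt}x_t+b)+W_{t+1}(x_t)\},\qquad t<N.
\end{align*}
Each $q_t$ is convex, and $q_t-\phi_t$ is bounded. Let $|\ell|=1$, $|b|\le1$ and $\psi(s)=q_t(b+s\ell)$. The measure $\psi''$ satisfies
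\[
\psi''([-\rho,\rho])\ge\frac{\psi(\rho)+\psi(-\rho)-2\psi(0)}\rho\ge\phi_t(\ell)+\phi_t(-\ell)-\frac K\rho .
\]
For a fixed large $\rho$, this is at least half the minimal width of $D_t$. The second difference $\psi(s+\varepsilon)+\psi(s-\varepsilon)-2\psi(s)$ is the convolution of $\psi''$ with $(\varepsilon-|s|)_+$. Its integral over $|s|\le\rho+\varepsilon$ is therefore at least $\varepsilon^2\psi''([-\rho,\rho])$. Integrating over $b\perp\ell$ with $|b|\le1$, and using the lower bound on the density, we find that $h\mapsto\E\,q_t(h-\xi_t)$ is strongly convex on bounded sets. Hence $W_t$ is strongly convex on $C_{t-1}$.

For $x\in\C\cap\N$, let $\mathcal J(x)=\inner cx+\Q(x)$, and let $\mathcal J_t(x)$ be the expected cost up to stage $t$ plus $\E\,W_{t+1}(x_t)$. Dynamic programming gives $\mathcal J(x^*)\le\mathcal J_t(x)\le\mathcal J(x)$. So there is $\mu'>0$ such that, for $t=0,\dots,N-1$,
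\[
\mathcal J(x)-\mathcal J(x^*)\ge\mathcal J_t(x)+\mathcal J_t(x^*)-2\mathcal J_t\Big(\frac{x+x^*}2\Big)\ge\mu'\,\E|x_t-x_t^*|^2 .
\]
Summing over $t$ proves (A3).

Thus Theorems \ref{upper} and \ref{fast} apply to all these programs. If $N=1$ and $\F_0$ is trivial, (A5) holds exactly when $x^*$ is not a vertex of $C$. On every such program, the original PHA started from $y^0=0$ has $R_k\asymp k^{-3/2}$ for every $r>0$.
\end{example}

The second example shows that $O(k^{-1})$ in Theorem \ref{upper} cannot be replaced by $o(k^{-1})$.

\begin{example}\label{ex2}
Minimize $\E|x-\xi|$ over deterministic $x\in[-5,5]$, where $\xi$ has density
\[
p(s)=\tfrac12\ \text{ on }[-1,0],\qquad p(s)=\tfrac12+\tfrac14\sin(\log s+\tfrac\pi4)\ \text{ on }(0,1].
\]
Each interval has mass $\frac12$, so $x^*=0$ and $y^*=\sgn\xi$. Take $r=\beta=1$, $\theta=0$ and $x^0=y^0=0$. Then (A1)--(A4) hold. The distance from $u^k$ to $x^*-y^*$ is nonincreasing, so $|x^k|\le1$. By induction, the unconstrained subproblem solutions lie in $[-5,5]$ and, with $\Pi=\Pi_{[-1,1]}$,
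\[
x^{k+1}=x^k-\E g^k,\qquad g^{k+1}(\xi)=\Pi\big(g^k(\xi)+2x^{k+1}-x^k-\xi\big),\qquad g^0(\xi)=\Pi(-\xi).
\]
In particular, $g^k$ is $(k+1)$-Lipschitz.

Suppose that $kx^k\to0$. Following the recursion from time $\lfloor j/2\rfloor$, we see that $g^j(\xi)=-\sgn\xi$ when $|\xi|\ge5/j$ and $j$ is large. Pass to a subsequence of $k$ along which $g^k(0)\to X\in[-1,1]$ and $e^{\mathrm i(\pi/4-\log k)}\to\eta$. Fix $t\ge1$ and put $j=\lfloor tk\rfloor$. For every $\varepsilon\in(0,1)$, the sum of $|x^l|$ over $\lfloor\varepsilon k\rfloor\le l\le j$ tends to zero. Follow the recursion from time $\lfloor\varepsilon k\rfloor$, use the Lipschitz bound at that time, and let $\varepsilon\to0$. This gives $g^j(s/j)\to\Pi(X-s)$ for every $s$. Hence
\[
j\,\E g^j=\int_{-5}^5\big(g^j(s/j)+\sgn s\big)p(s/j)\,ds\ \longrightarrow\ f(t):=X+\frac14\operatorname{Im}\frac{\eta\,t^{-\mathrm i}(1+X)^{2+\mathrm i}}{(1+\mathrm i)(2+\mathrm i)} .
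\]
By dominated convergence, $x^k-x^{\lfloor tk\rfloor}\to\int_1^tf(s)\,ds/s$. The left side tends to zero, so $f\equiv0$. This requires both $X=0$ and $X=-1$, a contradiction. Therefore $\limsup_k k|x^k-x^*|>0$.
\end{example}

\section{The Proof of Theorem \ref{EB}}

We treat the kinks and the constraints together. For $t=0,\dots,N$, consider the polyhedron $Z_t=\operatorname{epi}\phi_t\times C_t$, where $\phi_0=0$ on $R^0$ and $C_N=R^0$. For $x\in\C$ and a bounded random perturbation $\delta=(\delta_t)$, put
\[
w_t(x,\delta)=\big(b_t,\phi_t(b_t),x_t\big)\in Z_t,\qquad b_t=A_tx-\xi_t+\delta_t,\qquad w^*=w(x^*,0).
\]
The conditions on $\pi$ and $v$ in \eqref{T} say that $\nu_t:=(\pi_t,-1,v_t)\in N_{Z_t}(w_t(z,0))$. Likewise, the vector $\nu_t^*=(\pi_t^*,-1,v_t^*)$ from \eqref{star} is bounded, $\F_t$-measurable, and normal to $Z_t$ at $w_t^*$. We call $\delta$ adapted if each $\delta_t$ is $\F_t$-measurable.

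The function $S(x,\delta)=\inner{\nu^*}{w^*-w(x,\delta)}$ is nonnegative and convex. For $x\in\C\cap\N$ and adapted $\delta$, the fact that $y^*\in\M$ gives
\begin{align}
S(x,0)&=\inner{F(x^*)}{x-x^*}+\Q(x)-\Q(x^*),\label{S0}\\
\inner{\nu-\nu^*}{w(x,\delta)-w^*}&=\inner{P_\N g-F(z)+F(x^*)}{x-x^*}+\inner{\bar\pi-\pi^*}\delta .\label{id}
\end{align}

The first lemma says that an adapted perturbation can be absorbed at quadratic cost. It is the only place where (A2) is used.

\begin{lemma}\label{response}
If $\delta$ is adapted and $|\delta|\le\varepsilon$ a.s., then there is $x^\delta\in\C\cap\N$ with $|x^\delta-x^*|\lesssim\varepsilon$ a.s.\ and $S(x^\delta,\delta)\lesssim\varepsilon^2$.
\end{lemma}
\begin{proof}
We construct $d=x^\delta-x^*$ stage by stage, starting with $d_0=0$. Suppose that $d_0,\dots,d_{t-1}$ have been chosen and are $O(\varepsilon)$. Then $h=\delta_t+\sum_{s<t}A_{ts}d_s$ is $\F_t$-measurable and is $O(\varepsilon)$. Let $\pi^i$ be the vertices of $D_t$, let $c^j\cdot x_t\le\gamma_j$ be the inequalities defining $C_t$, and let $b=A_tx^*-\xi_t$. For index sets $I\ne\emptyset$ and $J$, put
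\[
U_I=\operatorname{span}\{\pi^i-\pi^{i'}\mid i,i'\in I\},\qquad U'_J=\operatorname{span}\{c^j\mid j\in J\}.
\]
Call $(I,J)$ singular if $A_{tt}^\top\ell\in U_J'$ for some unit vector $\ell\in U_I$, and regular otherwise.

For a regular pair, the map $\Pi_{U_I}A_{tt}:(U_J')^\perp\to U_I$ has an injective adjoint and is therefore onto. So there is a linear map $B_{IJ}$ such that
\[
B_{IJ}h\perp U'_J,\qquad A_{tt}B_{IJ}h+h\perp U_I .
\]
There are finitely many pairs. Hence there is a constant $H\ge1$ such that all the numbers $|c^j\cdot B_{IJ}h|$ and $|(\pi^i-\pi^{i'})\cdot(A_{tt}B_{IJ}h+h)|$ are at most $H\varepsilon$. Now take the $\F_t$-measurable sets
\[
I=\{i\mid\phi_t(b)-\pi^i\cdot b\le H\varepsilon\},\qquad J=\{j\mid\gamma_j-c^j\cdot x_t^*\le H\varepsilon\}.
\]

If this pair is regular, put $d_t=B_{IJ}h$. Then $x_t^*+d_t\in C_t$ and $v_t^*\cdot d_t=0$. Moreover, every vertex that is optimal in $\phi_t(b)$ is still optimal in $\phi_t(b+A_{tt}d_t+h)$. On this event, stage $t$ contributes nothing to $S$.

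If the pair is singular, put $d_t=0$. The integrand of stage $t$ in $S$ is then $O(\varepsilon)$, so it suffices to show that this event has probability $O(\varepsilon)$. For each singular pair, fix $\ell$ and a representation $A_{tt}^\top\ell=\sum_{j\in J}\alpha_jc^j$. Where that pair occurs, $\ell\cdot b=O(\varepsilon)$ and $\ell\cdot A_{tt}x_t^*=\sum\alpha_j\gamma_j+O(\varepsilon)$. Therefore
\[
\ell\cdot\xi_t=\sum_{j\in J}\alpha_j\gamma_j+\sum_{s<t}\ell\cdot A_{ts}x_s^*+O(\varepsilon).
\]
By (A2), this has probability $O(\varepsilon)$.
\end{proof}

The second lemma corrects a multiplier whose conditional mean is nearly right. Put $\gap_t(\nu)=\sup_{w\in Z_t}\nu\cdot(w-w_t^*)$. This function is nonnegative, is linear on each normal cone of $Z_t$, and vanishes exactly on $N_{Z_t}(w_t^*)$.

\begin{lemma}\label{redistribute}
Let $\mathcal B=\{(\pi_t,-1,v_t)\mid|v_t|_\infty\le M'\}$, where $M'$ is so large that $\nu_t^*\in\mathcal B$ a.s. Let $\nu$ be a random vector in $\mathcal B$ which is a.s.\ normal to $Z_t$ at some point. Then there is a random $\tilde\nu\in\mathcal B\cap N_{Z_t}(w_t^*)$ such that $\E[\tilde\nu|\F_t]=\nu_t^*$ and, with a constant depending on $M'$,
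\[
\E|\tilde\nu-\nu|^2\lesssim\E\big|\E[\nu|\F_t]-\nu_t^*\big|+\E\gap_t(\nu).
\]
\end{lemma}
\begin{proof}
Each of the finitely many normal cones of $Z_t$ meets $\mathcal B$ in a polytope, possibly empty. Let $\nu^i$ run through all their vertices. Let $\mathcal K=N_{Z_t}([w_t^*]_{a_0})$, with $a_0$ as in Lemma \ref{round}. Then $\nu_t^*\in\mathcal K$.

Write each $\nu^i$, once and for all, as a positive combination of normals of constraints active at a point where $\nu^i$ is normal to $Z_t$. Then $\gap_t(\nu^i)$ is the same combination of the slacks at $w_t^*$. If $\nu^i\notin\mathcal K$, one of these slacks exceeds $a_0$. So $\gap_t(\nu^i)$ is bounded below by a positive constant whenever $\nu^i\notin\mathcal K$.

Write $\nu=\sum\lambda_i\nu^i$, measurably, as a convex combination of vertices from a single normal cone. Let $\bar\lambda=\E[\lambda|\F_t]$, so that $\sum\bar\lambda_i\gap_t(\nu^i)=\E[\gap_t(\nu)|\F_t]$. Consider the probability vectors which are supported on $\{i\mid\nu^i\in\mathcal K\}$ and have barycentre $\nu_t^*$. They form a nonempty polytope, and we let $\lambda^*$ be the projection of $\bar\lambda$ onto it. By Lemma \ref{hoffman},
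\[
|\lambda^*-\bar\lambda|_1\lesssim\big|\E[\nu|\F_t]-\nu_t^*\big|+\E[\gap_t(\nu)|\F_t].
\]
Linearity on $\mathcal K$ gives $\sum\lambda_i^*\gap_t(\nu^i)=\gap_t(\nu_t^*)=0$. Thus $\lambda_i^*>0$ only if $\nu^i\in N_{Z_t}(w_t^*)$.

Now define
\[
\lambda_i'=\lambda_i\min\{1,\lambda_i^*/\bar\lambda_i\},\qquad m=1-\sum_i\lambda_i',\qquad\tilde\lambda_i=\lambda_i'+\frac m{\bar m}(\lambda_i^*-\bar\lambda_i)_+,
\]
where $\bar m=\E[m|\F_t]=\sum_i(\lambda_i^*-\bar\lambda_i)_+$, and terms with a zero denominator are read as zero. Then $\tilde\lambda$ is a probability vector and $\E[\tilde\lambda|\F_t]=\lambda^*$. In particular, $\tilde\lambda_i=0$ a.s.\ where $\lambda_i^*=0$. Also $\E|\tilde\lambda-\lambda|_1\le2\E m=\E|\lambda^*-\bar\lambda|_1$. The vector $\tilde\nu=\sum\tilde\lambda_i\nu^i$ has the required properties, since $|\tilde\nu-\nu|^2\lesssim|\tilde\lambda-\lambda|_1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{EB}.}
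Let $a_0$ serve in Lemma \ref{round} for all the $Z_t$. If $a>a_0$, the conclusions follow from the boundedness of $C$, $D_t$ and $y^*$. So let $a\le a_0$, and put
\[
X=\|z-x^*\|,\qquad Y=\E|\bar\pi-\pi^*|_1,\qquad\Gamma=\inner{F(z)-F(x^*)}{z-x^*}\ge0 .
\]
Note that $G:=G(z,g)=\inner\nu{w(z,0)-w^*}=\sum_t\E\gap_t(\nu_t)$. We proceed in four steps.

Step 1. We replace $z$ by an adapted point at which $\nu$ is almost normal.

Let $w_t'=[w_t(P_\N z,0)]_a$. This point is $\F_t$-measurable. Its first two components lie on the graph of $\phi_t$, because active constraints stay active. Hence $w'=w(x',\delta)$ for some $x'\in\C\cap\N$ and some adapted $\delta$, with $|x'-P_\N z|+|\delta|\lesssim a$ a.s. In particular, $\|x'-z\|\lesssim a$.

We have $|w(z,0)-w(P_\N z,0)|\lesssim|P_\M z|$ and $|\nu|\lesssim M+(|g|-M)_+$. By Lemma \ref{round} and \eqref{small},
\[
\inner\nu{w(z,0)-w'}\lesssim\frac Ma\|P_\M z\|^2+\|P_\M z\|\,\|(|g|-M)_+\|\lesssim a^2 .
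\]
Now $G+S(x',\delta)=\inner\nu{w(z,0)-w'}+\inner{\nu-\nu^*}{w'-w^*}$. By \eqref{id}, the last term is at most $-\Gamma+Ka(a+X+Y)$. So there is $K_1\ge1$ such that
\begin{equation}\label{main}
\Gamma+G+S(x',\delta)\le K_1a(a+X+Y).
\end{equation}

Step 2. We prove that $Y\lesssim a+X$.

Let $\varepsilon=2K_1a$, and let $\delta'=\varepsilon\sgn(\bar\pi-\pi^*)$, componentwise. This perturbation is adapted. By Lemma \ref{response}, and since $\nu$ is normal at $w(z,0)$,
\[
\inner{\nu-\nu^*}{w(x^{\delta'},\delta')-w^*}\le G+S(x^{\delta'},\delta')\le G+K\varepsilon^2 .
\]
By \eqref{id}, the left side is at least $\varepsilon Y-K\varepsilon(a+X)$. By \eqref{main}, $G\le\frac\varepsilon2(a+X+Y)$. Dividing by $\varepsilon$ gives $Y\lesssim a+X$. Therefore
\begin{equation}\label{main2}
\Gamma+G+S(x',\delta)\lesssim a(a+X).
\end{equation}

Step 3. We prove (i).

Let $x''=\frac12(x'+x^{-\delta})\in\C\cap\N$. Convexity of $S$, Lemma \ref{response} and \eqref{main2} give
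\[
S(x'',0)\le\tfrac12S(x',\delta)+\tfrac12S(x^{-\delta},-\delta)\lesssim a(a+X).
\]
The point $x''$ is within $O(a)$ of $z'=\frac12(z+x^*)$ in $\mathcal L^2$. Monotonicity gives $\inner{F(z')-F(x^*)}{z'-x^*}\le\Gamma/2$. By Lipschitz continuity and \eqref{main2}, it follows that
\[
\inner{F(x'')-F(x^*)}{x''-x^*}\lesssim a(a+X).
\]
Add the last two displays and use \eqref{S0} and (A3). We get $\|x''-x^*\|^2\lesssim a(a+X)$. Since $X\le2\|x''-x^*\|+O(a)$, this yields $X^2\lesssim a(a+X)$. Hence
\[
X\lesssim a,\qquad Y\lesssim a,\qquad G\lesssim a^2 .
\]

Step 4. We prove (ii) and (iii).

By \eqref{tower} and \eqref{star},
\[
P_\N v-v^*=P_\N g-P_\N(F(z)-F(x^*))-P_\N A^\top(\bar\pi-\pi^*).
\]
So $\E|P_\N v-v^*|\lesssim a$, and $\E|\E[\nu_t|\F_t]-\nu_t^*|\lesssim a$ for every $t$.

If $|g|\le M$, then $v$ is bounded, and Lemma \ref{redistribute} applies to each $\nu_t$. It gives $\tilde\pi$ and $\tilde v$ with $\|\tilde\pi-\pi\|^2+\|\tilde v-v\|^2\lesssim a$. The vector $\tilde g=F(x^*)+A^\top\tilde\pi+\tilde v$ belongs to $T(x^*)$, and $P_\N\tilde g=-P_\N y^*=0$ by \eqref{tower}. Thus $-\tilde g\in Y^*$ and $\|g-\tilde g\|^2\lesssim X^2+a\lesssim a$. This proves (ii).

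In general, apply Lemma \ref{redistribute} to $(\pi_t,-1,v_t^*)$ instead, with $M'$ determined by $v^*$ alone. This vector is normal to $Z_t$ at the point obtained from $w_t(z,0)$ by replacing $z_t$ with $x_t^*$. Its gap is $\gap_t(\nu_t)-v_t\cdot(z_t-x_t^*)\le\gap_t(\nu_t)$. As before, we obtain $y=-\tilde g\in Y^*$ with
\[
\|F(z)+A^\top\pi+v^*+y\|^2\lesssim a .
\]
Both $y$ and $y^*$ are bounded by a constant $M_0\ge1$ that depends only on the problem. Applying $P_\M$ gives (iii), and Theorem \ref{EB} is proved. \qed

\end{document}
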